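# Lower bounds for the global communication of Krylov subspace methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$ steps GMRES computes about $k^2/2$ inner products, each of which is a global communication on a parallel machine. Initial Richardson iterations, restarts and short recurrences are all meant to lower this cost. We show that, in the worst case over nonsymmetric systems, it can be lowered by logarithmic factors at most. In our model two processors, with exact local arithmetic and shared randomness, exchange arbitrary bits in arbitrarily many rounds and must agree on a residual polynomial. For large $k$ and any $M\ge k$ we construct diagonalizable systems with spectrum in $(0,1)$ and condition numbers polynomial in $M$. On them, $k$ steps of GMRES reduce the residual by any prescribed power of $k$, while halving the residual with a polynomial of degree at most $M$ takes $\Omega(k^2/\log k)$ bits. If $M$ is polynomial in $k$, then $O(k^2\log k)$ bits suffice. Similar bounds hold for matrices of condition number 2 and for methods that use the transpose. All follow from a quadratic lower bound for the interactive communication needed to find the null vector of a Gaussian matrix to inverse polynomial accuracy.

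## 1. Introduction

Consider a real nonsingular system

$$Ax=b, \tag{1.1}$$

in which any preconditioner has been absorbed into $A$. Starting from $x_0=0$, a Krylov subspace method produces an approximation whose residual has the form

$$b-Ax=p(A)b,\qquad p(0)=1. \tag{1.2}$$

GMRES [16] finds the best polynomial $p$ of degree $k$, at the price of about $k^2/2$ inner products. On a message-passing machine these may be the dominant expense, since a product with $A$ usually involves neighboring processors only.

For this reason Sidi and Shapira [18] proposed GMRES$(n,k)$, in which every cycle starts with $n$ Richardson iterations. These need no inner products. Their bounds for diagonalizable matrices, and their experiments, show that the initial iterations can make up for a much smaller $k$. This raises a general question. *If iterations without inner products are free, how much global communication is needed to achieve what $k$ steps of GMRES achieve?*

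We prove that in the worst case the answer is $k^2$, up to logarithmic factors. This holds already for diagonalizable matrices with spectrum in $(0,1)$, a model case of [18], and even if the competing method only has to halve the residual. We assume that the approximation has the form (1.2) and that communication is measured in bits. We do not assume that the messages are inner products. Hence the result covers restarted, truncated, hybrid and $s$-step methods, Lanczos-type methods with any shadow vectors, and sketched methods [2,14].

Earlier negative results restrict the method or require exactness. The theorem of Faber and Manteuffel [10] concerns short recurrences that are exactly optimal. Data movement bounds such as [9] apply to a fixed computational graph. The bounds in [3,7] count matrix–vector products, and those of Dorn et al. [8] count exact values of a quadratic function. None of them limits what can be done with other messages.

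For unrestricted messages, quadratic bounds are known for exact problems on integer matrices [5,21] and over finite fields [17,19]. The integer problems admit exponentially large condition numbers. In dimension $m$ a single number may then occupy of order $m$ bits, so these bounds do not exclude methods that send $O(m)$ numbers. For approximate null vectors, Dagan, Kur and Shamir [6] proved a quadratic bound when the rows are read in a single pass, which excludes iteration. We know of no earlier quadratic bound that allows interaction and arbitrary messages and holds at polynomial accuracy and conditioning. Theorem 3.1 is such a bound. It also applies to linear systems distributed by rows, with no restriction on the solver (corollary 3.5).

The proof follows the outline of the discrepancy method [12]. We exhibit a function that is correlated with the correct answer and nearly uncorrelated with everything that a short conversation can reveal. This outline is used over finite fields in [17,19]. Determinants and rank also underlie the recent quantum query bounds for quadratic minimization in [1,4]. The new ingredients here are the function itself, a centered squared determinant, and a moment inequality for it.

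Section 2 gives the model and the main theorem. Section 3 contains the lower bound for null vectors, and section 4 transfers it to three classes of systems. In section 5 we show that the bounds are nearly attained. The Gaussian estimates are in the appendix.

## 2. The model and the main result

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\kappa(G)=\|G\|\,\|G^{-1}\|$. If $A$ is diagonalizable, $R$ denotes a suitably chosen matrix of eigenvectors. The vector of ones is $\mathbf 1$, and $\Pi_M$ is the set of real polynomials of degree at most $M$ with $p(0)=1$.

A *protocol* is run by two processors, each with its own data and with access to a shared source of randomness. They send bits to each other. Each bit is a measurable function of the sender's data, the earlier bits and the shared randomness. The earlier bits and the shared randomness determine who speaks next, when the protocol stops, and what it outputs. The *cost* is the largest possible number of bits sent. Local arithmetic is exact, and local work, storage and the number of rounds are unlimited.

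We consider systems distributed as

$$A=A_1\oplus A_2,\qquad b=(b_1,b_2), \tag{2.1}$$

where processor $i$ knows $A_i$ and $b_i$ completely. Products with $A$ and $A^T$ then need no communication, so only the cost of choosing the scalars of the method is counted.

A *Krylov protocol of degree $M$* outputs a polynomial $p\in\Pi_M$, and its residual is $p(A)b$. A *two-sided protocol of degree $M$* outputs a real polynomial $f$ of degree less than $M$ in two noncommuting variables, and its residual is $b-Af(A,A^T)b$. This second class includes methods based on the normal equations. A protocol *solves* a family of systems if, on each member, its residual has norm at most $\|b\|/2$ with probability at least $1/2$.

**Theorem 2.1.** Fix $\nu\ge1$. There are positive constants $c$, $C$, $k_0$, depending only on $\nu$, with the following property. For all $k\ge k_0$ and $M\ge k$ there are families $\mathcal S_1,\mathcal S_2,\mathcal S_3$ of nonsingular systems (2.1), all of whose members satisfy

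$$\min_{p\in\Pi_k}\|p(A)b\|\le k^{-\nu}\|b\|, \tag{2.2}$$

such that:

1. The matrices in $\mathcal S_1$ are diagonalizable, with $\operatorname{spect}(A)\subset(0,1)$ and $\kappa(A),\kappa(R)\le M^C$. Every Krylov protocol of degree $M$ that solves $\mathcal S_1$ has cost at least $ck^2/\log k$.
2. The matrices in $\mathcal S_2$ are diagonalizable, with $\kappa(A)\le2$ and $\kappa(R)\le k^C$. Every Krylov protocol of degree $M$ that solves $\mathcal S_2$ has cost at least $ck^2/\log^3k$.
3. The matrices in $\mathcal S_3$ have positive eigenvalues and $\kappa(A)\le M^C$. Every two-sided protocol of degree $M$ that solves $\mathcal S_3$ has cost at least $ck^2/\log k$.

For protocols that fail with probability at most $k^{-6}$ on each member, and in particular for deterministic ones, each bound may be multiplied by $\log k$.

An inner product of any two distributed vectors is the sum of two local terms. If these are rounded to $\omega$ bits and exchanged, it costs $2\omega$ bits. This gives the following consequence.

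**Corollary 2.2.** Suppose that a method, possibly randomized, determines $p\in\Pi_M$ from inner products computed in this way, with arbitrary test vectors. If it solves $\mathcal S_1$, it computes at least $ck^2/(2\omega\log k)$ inner products in the worst case.

For example, within the degree limit $M$, GMRES$(n,k')$ needs $\Omega\big(k^2/(k'^2\omega\log k)\big)$ cycles on $\mathcal S_1$, whatever $n$ is. A method with a bounded number of inner products per step needs $\Omega\big(k^2/(\omega\log k)\big)$ steps.

## 3. Derivation of the lower bound

Let $m=2h+1$, and let $Y$ be a $2h\times m$ matrix of independent standard normal entries. Processor 1 holds the matrix $Y_1$ of its first $h$ rows, and processor 2 holds the matrix $Y_2$ of the other rows. Define $w=w(Y)\in\mathbb R^m$ by

$$w^Tx=\det\begin{bmatrix}Y\\ x^T\end{bmatrix}\quad\text{for all }x\in\mathbb R^m .$$

Then $Yw=0$ and $\|w\|^2=\det YY^T$. Almost surely $v=w/\|w\|$ spans the kernel of $Y$.

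**Theorem 3.1.** Let $h$ be sufficiently large. If a protocol outputs a unit vector $u$ with

$$\mathbb E\sin^2\angle(u,v)\le\frac1{8m^4}, \tag{3.1}$$

then its cost is at least $h^2/2000$.

### 3.1. A test function

Let $\mathbb E_r$ denote expectation over row $r$ with the other rows fixed. Define the symmetric matrix

$$\Psi(Y)=\prod_{r=1}^{2h}(I-\mathbb E_r)\,ww^T. \tag{3.2}$$

For a fixed vector $u$, the mean of $u^T\Psi u$ is zero. The mean is large, however, when $u$ is replaced by the null vector.

**Lemma 3.2.** We have $\mathbb E\,v^T\Psi v=(2h)!$ and $(\mathbb E\|\Psi\|_F^2)^{1/2}\le m^2(2h)!$.

*Proof.* Fix a unit vector $u$. For a set $T$ of rows, let $g_T(u)$ be the Gram determinant of their projections onto $u^\perp$, with $g_\emptyset=1$. The projected rows are standard normal vectors in a space of dimension $2h$, and $(w^Tu)^2$ is their squared determinant. By (A.1), averaging it over the rows outside $T$ gives $(2h-|T|)!\,g_T(u)$. Expanding (3.2), we obtain

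$$u^T\Psi(Y)u=\sum_T(-1)^{|T|}(2h-|T|)!\,g_T(u). \tag{3.3}$$

This identity holds for all $Y$ and all unit vectors $u$, so we may put $u=v$. The rows already lie in $v^\perp$. Hence $g_T(v)$ is the Gram determinant of $|T|$ standard normal vectors in $\mathbb R^m$, whose mean is $m!/(m-|T|)!$ by (A.1). Since $m$ is odd,

$$\mathbb E\,v^T\Psi v=\sum_{j=0}^{2h}(-1)^j\binom{2h}{j}\frac{(2h-j)!\,m!}{(m-j)!}=(2h)!\sum_{j=0}^{m-1}(-1)^j\binom mj=(2h)!.$$

Each $I-\mathbb E_r$ is an orthogonal projection in $L^2$. Therefore, again by (A.1),

$$\mathbb E\|\Psi\|_F^2\le\mathbb E\|w\|^4=\prod_{j=2}^m j(j+2)=\frac{m!\,(m+2)!}{6}\le(m\cdot m!)^2 .$$

Finally, $m\cdot m!=m^2(2h)!$. □

### 3.2. The test function on product sets

For an even integer $q\ge2$ put

$$C_{h,q}=\Big(\frac32\Big)^h h!\binom{h+21q}{h}. \tag{3.4}$$

**Lemma 3.3.** For every fixed unit vector $u$ and every event $\mathcal R=\{Y_1\in\mathcal A,\ Y_2\in\mathcal B\}$,

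$$\big|\mathbb E[u^T\Psi u\,1_{\mathcal R}]\big|\le C_{h,q}^2\,\mathbb P(\mathcal R)^{1-1/q}.$$

*Proof.* Identify $u^\perp$ with $\mathbb R^{2h}$. Let $\alpha_i$ be the exterior product of the projected rows of $Y_i$, that is, the vector of their $h\times h$ minors. By Laplace's expansion, $w^Tu=\alpha_1^TJ\alpha_2$ for a fixed signed permutation matrix $J$.

Let $\Phi_i$ be the result of applying $I-\mathbb E_r$ to $\alpha_i\alpha_i^T$ for all rows $r$ of $Y_i$. Then $u^T\Psi u=\operatorname{tr}(\Phi_1J\Phi_2J^T)$. Independence and the Cauchy–Schwarz inequality give

$$\big|\mathbb E[u^T\Psi u\,1_{\mathcal R}]\big|\le\big\|\mathbb E[\Phi_11_{\mathcal A}]\big\|_F\,\big\|\mathbb E[\Phi_21_{\mathcal B}]\big\|_F .$$

For symmetric $\Omega$ with $\|\Omega\|_F=1$, Hölder's inequality and theorem A.2 in the appendix give

$$\mathbb E[\operatorname{tr}(\Omega\Phi_1)1_{\mathcal A}]\le C_{h,q}\,\mathbb P(Y_1\in\mathcal A)^{1-1/q}.$$

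Since $\mathbb E[\Phi_11_{\mathcal A}]$ is symmetric, its Frobenius norm is the supremum of the left side over such $\Omega$. The second factor is treated in the same way. □

### 3.3. Proof of theorem 3.1

By averaging, we can fix the shared randomness so that (3.1) still holds. A deterministic protocol of cost $K$ has at most $2^K$ transcripts. Each bit places a condition on $Y_1$ alone or on $Y_2$ alone. Thus the inputs with a given transcript form a product set $\mathcal R$, on which the output is constant. By lemma 3.3 and concavity,

$$\mathbb E\,u^T\Psi u\le C_{h,q}^2\sum_{\mathcal R}\mathbb P(\mathcal R)^{1-1/q}\le C_{h,q}^2\,2^{K/q}. \tag{3.5}$$

On the other hand, $\|uu^T-vv^T\|_F^2=2\sin^2\angle(u,v)$. By lemma 3.2, (3.1) and the Cauchy–Schwarz inequality,

$$\mathbb E\,u^T\Psi u\ge(2h)!-m^2(2h)!\cdot\frac1{2m^2}=\frac{(2h)!}2\ge\frac{4^h(h!)^2}{2m}. \tag{3.6}$$

Let $q$ be the largest even integer not exceeding $h/420$. The bound $\binom{h+l}{h}\le(e(1+h/l))^l$ increases with $l$, and $21q\le h/20$. Hence

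$$\binom{h+21q}{h}\le(21e)^{h/20}\le2^{0.3h}.$$

Comparing (3.5) with (3.6), we get

$$2^{K/q}\ge\frac{(16/9)^h\,2^{-0.6h}}{2m}\ge\frac{2^{0.23h}}{2m}.$$

Thus $K\ge(h/420-2)(0.23h-\log_22m)$, which exceeds $h^2/2000$ for large $h$. □

### 3.4. A worst-case form

Put $\tau=m^{-7}$. Let $\mathcal Y$ be the set of $2h\times m$ matrices satisfying

$$\|Y\|_F\le2m,\qquad\sigma_{2h}(Y)\ge m^{-4},\qquad|\mathbf 1^Tv|\ge m^{-6}, \tag{3.7}$$

where $\sigma_{2h}$ is the smallest of the $2h$ singular values.

**Theorem 3.4.** There is an absolute constant $c_0>0$ such that the following holds for large odd $m$. Suppose that, for each $Y\in\mathcal Y$, a protocol outputs with probability at least $1/2$ a vector $u$ with

$$u\ne0,\qquad\|Yu\|\le\tau\|u\|. \tag{3.8}$$

Then its cost is at least $c_0m^2/\log m$. If it fails with probability at most $m^{-6}$ for each $Y\in\mathcal Y$, its cost is at least $c_0m^2$.

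*Proof.* Let the cost be $K$. Run the protocol $r$ times with independent randomness, where $r=\lceil6\log_2m\rceil$ in the first case and $r=1$ in the second. After each run, processor $i$ sends one bit telling whether $u\neq0$ and $\|Y_iu\|\le\tau\|u\|$. Output the first vector accepted by both, normalized. If there is none, output a fixed unit vector.

For $Y\in\mathcal Y$, some vector is accepted except with probability $m^{-6}$. An accepted vector satisfies

$$\sin\angle(u,v)\le\sqrt2\,\tau/\sigma_{2h}(Y)\le\sqrt2\,m^{-3}.$$

A Gaussian $Y$ lies outside $\mathcal Y$ with probability at most $3m^{-6}$, by lemma A.1. Hence $\mathbb E\sin^2\angle(u,v)\le6m^{-6}$, and theorem 3.1 gives $r(K+2)\ge h^2/2000$. □

**Corollary 3.5.** Let $m$ be large and odd. Consider the $m\times m$ systems $Gx=e_m$ with $\kappa(G)\le3m^{12}$, where one processor holds the first $h$ rows and the other holds the rest. A protocol that, on each of them, outputs with probability at least $1/2$ a vector $x$ with $\|Gx-e_m\|\le m^{-8}$ has cost at least $c_0m^2/\log m$.

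*Proof.* For $Y\in\mathcal Y$, form $G$ by appending the row $\mathbf 1^T$ to $Y$. If a unit vector $z$ is at distance at least $m^{-7}$ from the span of $v$, then $\|Yz\|\ge m^{-11}$. Otherwise $|\mathbf 1^Tz|\ge m^{-6}/2-m^{-13/2}\ge m^{-7}$. Since $\|G\|\le3m$, we have $\kappa(G)\le3m^{12}$. A successful output has $\|x\|\ge1/(2\sqrt m)$ and $\|Yx\|\le m^{-8}$, so it satisfies (3.8). □

## 4. Lower bounds for Krylov subspace methods

We now prove theorem 2.1. Put $\eta=k^{-\nu}$. In each case we choose an odd $m\le k$ and construct $(A_i,b_i)$ from $Y_i$ alone. The family consists of the systems that arise from $Y\in\mathcal Y$. We then show that any output that halves the residual determines, with no further communication, a vector satisfying (3.8). All the lower bounds then follow from theorem 3.4.

A processor with $\|Y_i\|_F>2m$ may replace $Y_i$ by zero, since nothing is required for such inputs. The device of shaping the convergence of GMRES through the Gram matrix of a Krylov basis goes back to [11]. Coordinates in $\mathbb R^N$ are numbered from $0$ to $N-1$.

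### 4.1. The case $\operatorname{spect}(A)\subset(0,1)$

Let $m$ be the largest odd integer not exceeding $k$, and put

$$N=M+1,\qquad s=\frac{\tau}{1000N^2},\qquad\delta=\frac{\eta s}{2m^6}.$$

Define the $N\times N$ bidiagonal matrix $B$ by

$$(Bx)_0=sx_0-x_1,\qquad(Bx)_j=x_j-x_{j+1}\quad(0<j<N-1),\qquad(Bx)_{N-1}=x_{N-1},$$

and let $H=B^TB/5$. Since $\|B\|\le2$ and $\|B^{-1}\|\le N/s$, the spectrum of $H$ lies in $[s^2/(5N^2),4/5]$.

The matrix $H$ is tridiagonal with nonzero off-diagonal entries. Hence, for $d<N$, the map $p\mapsto p(H)e_0$ is a bijection from the polynomials of degree at most $d$ onto $\operatorname{span}(e_0,\dots,e_d)$. The vector $\ell=(1,s,\dots,s)^T$ satisfies $H\ell=(s/5)e_{N-1}$, so $\ell^TH^je_0=0$ for $0<j<N$. Write $p(H)e_0=(\xi,u,z)$, with $\xi\in\mathbb R$ and $u\in\mathbb R^m$. For $\deg p\le M$ we then have

$$p(0)=\xi+s\mathbf 1^Tu+s\mathbf 1^Tz. \tag{4.1}$$

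Processor $i$ forms

$$W_i=1\oplus(Y_i^TY_i+\delta^2I)^{1/2}\oplus I,\qquad A_i=W_iHW_i^{-1},\qquad b_i=e_0/\sqrt2 .$$

Thus $\|b\|=1$, and $A$ is diagonalizable with spectrum in $(0,1)$. Moreover, $\kappa(R)\le(2m+1)/\delta$ and $\kappa(A)\le\kappa(R)^2\kappa(H)$, and both are at most $M^C$. Since $p(A_i)b_i=W_ip(H)e_0/\sqrt2$,

$$\|p(A)b\|^2=\xi^2+\tfrac12\|Yu\|^2+\delta^2\|u\|^2+\|z\|^2,\qquad b^Tp(A)b=\xi. \tag{4.2}$$

Take $\xi=0$, $z=0$ and

$$u=u_*=\frac{v}{s\,\mathbf 1^Tv},\qquad\text{so that}\quad\|u_*\|\le\frac{m^6}s. \tag{4.3}$$

By (4.1), the corresponding polynomial lies in $\Pi_m\subset\Pi_k$. Its residual has norm $\delta\|u_*\|\le\eta$, which proves (2.2).

Conversely, suppose that $p\in\Pi_M$ and $\|p(A)b\|\le1/2$. By (4.2), $|\xi|\le1/2$, $\|z\|\le1/2$ and $\|Yu\|\le1$. By (4.1),

$$1\le\tfrac12+s\sqrt N\big(\|u\|+\tfrac12\big),$$

so $\|u\|\ge1/(4s\sqrt N)\ge1/\tau$. The vector $u$ is determined by $p$ and satisfies (3.8). This proves part 1.

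### 4.2. The case $\kappa(A)\le2$

Here we start from the cyclic shift $Se_j=e_{j+1}$, with indices modulo $N$. It is the standard example of stagnation [13]. Put

$$L=\lceil(31+2\nu)\log_2k\rceil,\qquad P=2L+1,$$

and let $m$ be the largest odd integer with $mP\le k$. Thus $m$ is of order $k/\log k$. Put

$$N=\max\{M+1,(m+1)P\},\qquad s=\frac\tau{2m},\qquad\delta=\frac{\eta s}{2m^6}.$$

For $x\in\mathbb R^N$ and $|j|\le L$, let $x^{(j)}=(x_j,x_{P+j},\dots,x_{mP+j})$. These $P$ subvectors occupy disjoint sets of coordinates. Let $x'$ consist of the remaining coordinates. Define the quadratic forms

$$Q_i(\xi,u)=(\xi-s\mathbf 1^Tu)^2+\|Y_iu\|^2+\delta^2\|u\|^2,\qquad\xi\in\mathbb R,\ u\in\mathbb R^m,$$

$$F_i(x)=\sum_{|j|\le L}Q_i(x^{(j)})+\|x'\|^2,\qquad G_i(x)=\sum_{j\in\mathbb Z}2^{-|j|}F_i(S^jx).$$

They satisfy

$$\tfrac12\delta^2\|x\|^2\le F_i(x)\le6m^2\|x\|^2,\qquad\tfrac12G_i(x)\le G_i(Sx)\le2G_i(x). \tag{4.4}$$

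Let $W_i$ be the positive definite matrix with $\|W_ix\|^2=G_i(x)$, and set

$$A_i=W_iSW_i^{-1},\qquad b_i=W_ie_0 .$$

By (4.4), the singular values of $A$ lie in $[2^{-1/2},2^{1/2}]$, so $\kappa(A)\le2$. Since $S$ is orthogonal, $A$ is diagonalizable with $\kappa(R)\le4m/\delta\le k^C$. If $x$ is the coefficient vector of $p\in\Pi_M$, then $x_0=1$ and $\|p(A)b\|^2=G_1(x)+G_2(x)$.

Let $Z=\sum_{|j|\le L}2^{-|j|}$, so that $2\le Z\le3$. Since $F_i(S^je_0)=1$ for $|j|\le L$,

$$2Z\le\|b\|^2\le2Z+24m^22^{-L}\le\tfrac52Z. \tag{4.5}$$

Observe also that $(S^jx)^{(j)}=x^{(0)}$ for $|j|\le L$.

Take $x^{(0)}=(1,u_*)$, with $u_*$ as in (4.3), and let all other coordinates vanish. This gives a polynomial in $\Pi_k$, and $\|x\|^2\le8m^{28}$. For $|j|\le L$ we have $F_i(S^jx)=\delta^2\|u_*\|^2\le\eta^2/4$. Using (4.4) for the other values of $j$, we obtain, for $k\ge192$,

$$\|p(A)b\|^2\le\tfrac32\eta^2+192\,m^{30}2^{-L}\le\tfrac52\eta^2\le\eta^2\|b\|^2 .$$

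This proves (2.2).

Conversely, suppose that $p\in\Pi_M$ halves the residual, and write $x^{(0)}=(1,u)$. By (4.5),

$$Z\big[2(1-s\mathbf 1^Tu)^2+\|Yu\|^2\big]\le\|p(A)b\|^2\le\tfrac58Z .$$

Hence $s\mathbf 1^Tu\ge0.4$ and $\|Yu\|\le0.8$. It follows that $u\neq0$ and $\|Yu\|/\|u\|\le2s\sqrt m\le\tau$. This proves part 2.

### 4.3. Methods that use $A^T$

Let $(A^0,b^0)$ be the system of section 4.1, and keep the parameters of that section. Then $\|A^0\|\le\beta:=(2m+1)/\delta$. We extend $A^0$ by a truncated form of the co-isometric extension of a contraction [20]. Put

$$\mu=400M,\qquad\gamma=\mu\beta,\qquad t=1-2/\mu,$$

$$T=tI-A^0/\gamma,\qquad\Delta=(I-TT^T)^{1/2}.$$

Then $\|T\|\le1-1/\mu$, $\|\Delta^{-1}\|\le\sqrt\mu$ and $t^{-M}\le2$. On $M+1$ copies of $\mathbb R^{2N}$ define

$$V(x_0,\dots,x_M)=(Tx_0+\Delta x_1,\,x_2,\dots,x_M,\,0),$$

$$A=\gamma(tI-V),\qquad b=(b^0,0,\dots,0).$$

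The matrices $T$ and $\Delta$ are block diagonal. After a permutation of coordinates the system therefore has the form (2.1), with $A_i$ depending on $Y_i$ only.

The first copy of $\mathbb R^{2N}$ is invariant under $A$, and $A$ acts on it as $A^0$. Thus (2.2) holds. The matrix $A$ is block upper triangular, with diagonal blocks $A^0$ and $\gamma(tI-J)$, where $J$ is a nilpotent shift. So its eigenvalues are positive. The bounds $\|V\|\le1$ and $\|(tI-J)^{-1}\|\le2M$ give $\kappa(A)\le M^C$.

We identify vectors in $\mathbb R^{2N}$ with vectors in the first copy. We have

$$V^T(x_0,\dots,x_M)=(T^Tx_0,\,\Delta x_0,\,x_1,\dots,x_{M-1}),$$

so $V(V^T)^jy=(V^T)^{j-1}y$ for $y\in\mathbb R^{2N}$ and $1\le j\le M$. By this rule, the residual of a two-sided protocol reduces to

$$r=\sum_{j=0}^M(V^T)^jy_j,\qquad y_j=p_j(A^0)b^0,\qquad\deg p_j\le M-j.$$

The polynomials $p_j$ depend only on the output $f$ and on $t$ and $\gamma$. They satisfy

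$$\sum_{j=0}^Mt^{-j}p_j(0)=1. \tag{4.6}$$

Indeed, $b$ contributes $1$ to this sum. A term $Ap(A^0)b^0$ contributes $0$. So does a term $A(V^T)^jy=\gamma t(V^T)^jy-\gamma(V^T)^{j-1}y$ with $j\ge1$.

Suppose that $\|r\|\le1/2$. Write $p_j(H)e_0=(\xi_j,u_j,z_j)$ as in section 4.1.

We first bound the $y_j$. Put $\zeta_j=\sum_{l\ge j}(T^T)^{l-j}y_l$. Then $r=(\zeta_0,\Delta\zeta_1,\dots,\Delta\zeta_M)$ and $y_j=\zeta_j-T^T\zeta_{j+1}$, where $\zeta_{M+1}=0$. Hence $\|y_j\|\le2\sqrt\mu\,\|r\|\le20\sqrt N$. By (4.2),

$$\|z_j\|\le20\sqrt N,\qquad\|Yu_j\|\le29\sqrt N. \tag{4.7}$$

Next we bound the contribution of the $\xi_j$ to (4.6). Let

$$g=(b^0,g_1,\dots,g_M),\qquad g_j=t^{-j}\Delta^{-1}(b^0-tTb^0).$$

By induction, the first block of $V^jg$ is $t^{-j}b^0$ for $0\le j\le M$. Also $\|b^0-tTb^0\|\le(1-t^2)+1/\mu\le5/\mu$, so $\|g\|^2\le1+100M/\mu=5/4$. By (4.2),

$$\sum_jt^{-j}\xi_j=\sum_jy_j^TV^jg=r^Tg\le0.56. \tag{4.8}$$

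Let $u$ be a vector of largest norm among the $u_j$. It is determined by the output. From (4.1) and (4.6)–(4.8),

$$1\le0.56+2sN^{3/2}\big(\|u\|+20\sqrt N\big)\le0.6+2sN^{3/2}\|u\|.$$

Thus $\|u\|\ge1/(5sN^{3/2})$, and $\|Yu\|/\|u\|\le145sN^2\le\tau$. This proves part 3 and completes the proof of theorem 2.1. □

## 5. Tightness of the bounds

On polynomials of degree at most $k$, the form $\|p(A)b\|^2$ is the sum of two quadratic forms in $k+1$ variables, one known to each processor. Use the coordinates of section 4.1 for $\mathcal S_1$ and $\mathcal S_3$, and the monomial coefficients for $\mathcal S_2$. By (4.2) and (4.4), the eigenvalues of the sum lie in $[\delta^2,36m^2]$.

Let the processors exchange the entries of their matrices with $O(\log(k/\delta))$ bits each, so that the total error has norm at most $\delta^2/2$. The rounded form then lies between $1/2$ and $3/2$ times the true one. Its minimizer over $\Pi_k$ has a residual at most $\sqrt3$ times that of GMRES.

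This deterministic protocol costs $O(k^2\log M)$ bits on $\mathcal S_1$ and $\mathcal S_3$, and $O(k^2\log k)$ bits on $\mathcal S_2$. For $M$ polynomial in $k$, parts 1 and 3 of theorem 2.1 are therefore sharp within a factor $O(\log^2k)$. For deterministic protocols they are sharp within a factor $O(\log k)$. Part 2 is sharp within a factor $O(\log^4k)$.

**Remark.** Theorem 2.1 is a worst-case statement about constructed nonnormal systems. It does not conflict with the gains reported in [18] for particular problems. It counts bits, so it does not cover the exchange of exact real numbers. It also requires both processors to apply the same polynomial, since otherwise (2.1) could be solved block by block. Theorem 3.1 and corollary 3.5 have no restriction of this last kind.

## Appendix

### A.1. Some facts about Gaussian vectors

The Gram determinant of $j\le d$ independent standard normal vectors in $\mathbb R^d$ has the distribution of

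$$\chi^2_d\,\chi^2_{d-1}\cdots\chi^2_{d-j+1}, \tag{A.1}$$

with independent factors. Its mean is $d!/(d-j)!$.

Write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. For even $q$ we have $\mathbb E\chi_j^q=j(j+2)\cdots(j+q-2)$, and so

$$\|\chi_j\|_q\le\sqrt{j+q}. \tag{A.2}$$

We also use the inequality of Maurey and Pisier [15, theorem 2.2]. Let $y,y'$ be independent standard normal vectors, let $f$ be integrable and locally Lipschitz, and let $\varphi$ be convex. Then

$$\mathbb E\varphi\big(f(y)-\mathbb Ef\big)\le\mathbb E\varphi\big(\tfrac\pi2\nabla f(y)^Ty'\big).$$

For $\varphi(x)=x^q$ with $q$ even, this gives

$$\|f-\mathbb Ef\|_q\le\frac\pi2\sqrt q\,\big\|\,\|\nabla f\|\,\big\|_q. \tag{A.3}$$

**Lemma A.1.** For large $m=2h+1$, a standard normal $2h\times m$ matrix violates (3.7) with probability at most $3m^{-6}$.

*Proof.* Since $\mathbb E\exp(\|Y\|_F^2/4)\le2^{m^2/2}$, the first condition fails with probability at most $2^{m^2/2}e^{-m^2}\le m^{-6}$.

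Let $d_r$ be the distance from row $r$ to the span of the other rows. Then $\sigma_{2h}^{-2}\le\operatorname{tr}(YY^T)^{-1}=\sum_rd_r^{-2}$. Each $d_r^2$ is distributed as $\chi_2^2$, so $\mathbb P(d_r^2\le x)\le x/2$. If the second condition fails, then some $d_r^2$ is less than $2hm^{-8}$. This has probability at most $2h^2m^{-8}\le m^{-6}$.

Finally, $v$ is uniform on the unit sphere, so $\mathbf 1^Tv$ has a density bounded by $1/\sqrt{2\pi}$. The third condition therefore fails with probability at most $m^{-6}$. □

### A.2. A moment inequality for exterior products

Let $\Lambda^j$ be the $j$th exterior power of $\mathbb R^d$, with its usual orthonormal basis. For $y\in\mathbb R^d$ define $a_y:\Lambda^{j-1}\to\Lambda^j$ by $a_y\alpha=y\wedge\alpha$, and write $a_i=a_{e_i}$. Then

$$\|a_y\|\le\|y\|,\qquad\sum_{i=1}^da_ia_i^T=jI\quad\text{on }\Lambda^j. \tag{A.4}$$

Indeed, $a_ia_i^T$ is the orthogonal projection onto the basis vectors that contain the index $i$. This gives the identity, and the norm bound follows by a rotation.

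**Theorem A.2.** Let $y_1,\dots,y_h$ be independent standard normal vectors in $\mathbb R^d$, where $d\ge h$. Put $\alpha=y_1\wedge\dots\wedge y_h$ and $\Phi=\prod_{r=1}^h(I-\mathbb E_r)\,\alpha\alpha^T$. For every symmetric matrix $\Omega$ on $\Lambda^h$ and every even $q\ge2$,

$$\|\operatorname{tr}(\Omega\Phi)\|_q\le C_{h,q}\|\Omega\|_F,$$

with $C_{h,q}$ as in (3.4).

*Proof.* For a symmetric matrix $\Omega$ on $\Lambda^j$, define a symmetric matrix on $\Lambda^{j-1}$ by

$$\mathcal T_y\Omega=a_y^T\Omega a_y-\sum_ia_i^T\Omega a_i .$$

The subtracted term is the mean of the first. Since $\alpha=a_{y_1}\cdots a_{y_h}1$ and $\mathcal T_y$ is linear,

$$\operatorname{tr}(\Omega\Phi)=\mathcal T_{y_h}\cdots\mathcal T_{y_1}\Omega. \tag{A.5}$$

Fix a symmetric $\Omega$ on $\Lambda^j$ with $\|\Omega\|_F=1$, and put $f(y)=\|\mathcal T_y\Omega\|_F$. We claim that

$$\|f\|_q\le\tfrac32(j+21q). \tag{A.6}$$

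Write $\Omega_{il}=a_i^T\Omega a_l$, so that $\mathcal T_y\Omega=\sum_{i,l}(y_iy_l-\delta_{il})\Omega_{il}$, where $y_i$ now denotes a coordinate of $y$. By the Gaussian fourth moment formula and two applications of (A.4),

$$\mathbb Ef^2=\sum_{i,l}\big(\|\Omega_{il}\|_F^2+\operatorname{tr}(\Omega_{il}^T\Omega_{li})\big)\le2\sum_{i,l}\|\Omega_{il}\|_F^2=2j^2 .$$

The derivative of $\mathcal T_y\Omega$ in a unit direction $e$ is $a_e^T\Omega a_y+a_y^T\Omega a_e$. By (A.4), it follows that $\|\nabla f(y)\|\le2\|a_y^T\Omega\|_F$ almost everywhere.

Now $\|a_y^T\Omega\|_F^2=y^T\Gamma y$ for a symmetric matrix $\Gamma$. By (A.4), the eigenvalues of $\Gamma$ lie in $[0,1]$ and sum to $j$. Hence $\Gamma$ is a convex combination of orthogonal projections of rank $j$. The function $\Gamma\mapsto\mathbb E(y^T\Gamma y)^{q/2}$ is convex on positive semidefinite matrices, so (A.2) gives

$$\big\|\,\|a_y^T\Omega\|_F\big\|_q\le\|\chi_j\|_q\le\sqrt{j+q}.$$

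By (A.3), we conclude that

$$\|f\|_q\le\sqrt2\,j+\pi\sqrt{q(j+q)}.$$

The arithmetic–geometric mean inequality gives $\pi\sqrt{q(j+q)}\le0.08(j+q)+31q$, and (A.6) follows.

Apply (A.6) to the factors in (A.5) one at a time, conditioning on the earlier vectors. This yields

$$\|\operatorname{tr}(\Omega\Phi)\|_q\le\|\Omega\|_F\prod_{j=1}^h\tfrac32(j+21q)=C_{h,q}\|\Omega\|_F .\qquad\square$$
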